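\documentclass{svmult}

\usepackage{type1cm}
\usepackage{mathtools}
\usepackage{booktabs}
\usepackage{newtxtext}
\usepackage[varvw]{newtxmath}
\usepackage[hidelinks]{hyperref}

\begin{document}

\title*{Heilbronn's Problem in the Unit Triangle: The Exact Optimum for
\texorpdfstring{$n=8$}{n = 8}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{The Exact Heilbronn Optimum for Eight Points in a Triangle}
\institute{}
\maketitle

\abstract{We determine exactly how large the smallest triangle spanned by eight
points of the unit right triangle can be. We first prove, without computer
search, that Cantrell's configuration is the unique optimum, up to symmetry,
among all configurations of its order type. The proof relaxes the problem to a
geometric program with seven constraints. Together with the published
computer-assisted localization of Chen, Zeng and Zhou, this proves their
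conjecture of 2014: the optimum for $n=8$ is the real root $0.0338946\ldots$ of
their septic, and the optimal configuration is unique up to symmetry, with
exactly eleven minimal triangles. Optimality had been certified only up to a
relative gap of $10^{-4}$. Sudermann-Merx's conditional result that the optimum
cannot be written in radicals thereby becomes a theorem.}

\section{Introduction}
\label{sec:intro}
In Heilbronn's triangle problem, $n$ points are chosen in a convex region so
that the smallest triangle they span is as large as possible. We take the region
to be $\mathcal{T}=\{(x,y): x\ge0,\ y\ge0,\ x+y\le1\}$ and denote the optimal
area by $\Delta_n^\triangle$. The \emph{symmetries} of $\mathcal{T}$ are the six
affine maps that permute its vertices.

The exact value of $\Delta_n^\triangle$ is known for $n\le7$. For $n=8$ the best
known configuration is Cantrell's~\cite{Friedman}. Chen, Zeng and
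Zhou~\cite{CZZ} confined every optimum to a neighbourhood of it and conjectured
that $\Delta_8^\triangle$ is the real root of an explicit septic.
Sudermann-Merx~\cite{SM} certified the value numerically, up to a relative gap of
$10^{-4}$, and showed that the septic has Galois group~$S_7$. A certificate with
a positive gap cannot exclude a slightly better configuration with fewer minimal
triangles, and the conjecture is left open in~\cite{SM}.

Here we prove it. Our main result (Theorem~\ref{thm:type}) is a sharp
inequality: if eight points have the same $56$ orientations as Cantrell's, then
every triangle containing them is at least $S_*=14.7516\ldots$ times as large as
the smallest triangle they span, and the extremal case is affinely unique. The
constant $S_*$ is given exactly in~\eqref{eq:Sstar}, and the proof can be checked
with a pocket calculator. With the computer-assisted localization of~\cite{CZZ}
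we obtain $\Delta_8^\triangle=1/(2S_*)$ and all optimal configurations
(Theorem~\ref{thm:eight}), hence the conjecture and its arithmetic consequence
(Corollary~\ref{cor:septic}). We also note that the boundary result
of~\cite{SM} holds for \emph{every} optimum that misses a vertex
of~$\mathcal{T}$, without passing to an affine image
(Proposition~\ref{prop:boundary}).

\section{Preliminaries}
\label{sec:prelim}

\subsection{Normalization}
For labelled points $p_i$ write $[ijk]=\det(p_j-p_i,\,p_k-p_i)$. This
\emph{bracket} is twice the signed area of $p_ip_jp_k$. To match, the
\emph{size} $|T|$ of a polygon $T$ is twice its area, so $|\mathcal{T}|=1$. All
triangles are affinely equivalent. Hence $1/(2\Delta_n^\triangle)$ is the least
size of a triangle containing $n$ points whose brackets all have modulus at
least~$1$. For a triangle of unit area, as in~\cite{CZZ,Friedman}, the optimum is
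$2\Delta_n^\triangle$.

\subsection{Boundary structure}
We begin with the sharpened form of~\cite[Proposition~1]{SM}. It is independent
of the rest of the paper.

\begin{proposition}[Boundary points of every optimum]\label{prop:boundary}
Let $n\ge5$ and let $P$ be an optimal configuration that misses a vertex
of~$\mathcal{T}$. Then $P$ has at least four points on $\partial\mathcal{T}$, two
of them on one edge. Moreover, some area-preserving affine image of $P$ lies in
$\mathcal{T}$ and has two points on each of two edges.
\end{proposition}

\noindent
The underlying facts on flush sides of smallest enclosing triangles go back
to~\cite{KL,OAMB}, and the count is that of~\cite{SM}. We quote from~\cite{KL}
that a minimum-area triangle enclosing a convex polygon has the midpoints of its
sides on the polygon.

\begin{proof}
\emph{Step 1: one edge.} A smaller triangle containing $P$ could be mapped onto
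$\mathcal{T}$, enlarging all areas. So $\mathcal{T}$ is a minimum-area enclosing
triangle, and each edge carries either two points of $P$ or only its midpoint.
Suppose all three edges carry only their midpoints. Take the affine map that
moves each midpoint counterclockwise by the fraction $\varepsilon$ of its edge. It
has determinant $1+12\varepsilon^2$, and for small $\varepsilon$ it keeps $P$
in~$\mathcal{T}$, contradicting optimality. So one, two or three edges carry two
points. As at most two vertices are occupied, this gives at least $2+2$, $3+1$ or
$6-2$ boundary points, respectively.

\emph{Step 2: a second edge.} Suppose only one edge carries two points, say
$y=0$. The shears $(x,y)\mapsto(x+\tau(y-\frac12),\,y)$ preserve areas and the
line $y=0$, and they fix the midpoints of the other two edges. At the largest
$\tau$ for which the image of $P$ lies in $\mathcal{T}$, a further point has
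reached one of those edges.
\end{proof}

For $n=8$ we need to identify the smallest enclosing triangle itself. Let
$K=p_1\cdots p_5$ be a convex pentagon, labelled counterclockwise, and put
\begin{equation}\label{eq:names}
\begin{gathered}
A=[123],\quad D=[134],\quad R=[145],\quad \rho=[234],\quad C=[345],\\
z=\rho/D,\qquad z'=C/D .
\end{gathered}
\end{equation}
If $z,z'<1$, the line $p_3p_4$ meets the lines $p_1p_2$ and $p_1p_5$ in
$V=p_1+(p_2-p_1)/(1-z)$ and $V'=p_1+(p_5-p_1)/(1-z')$. The \emph{flush triangle}
$T_0=p_1VV'$ contains $K$ and has size
\begin{equation}\label{eq:S}
S=\frac{A}{1-z}+D+\frac{R}{1-z'} .
\end{equation}

\begin{lemma}[When the flush triangle is smallest]\label{lem:ellipse}
If
\begin{equation}\label{eq:corners}
A<(1-2z)(D+R)\qquad\text{and}\qquad R<(1-2z')(D+A),
\end{equation}
then every triangle $T\supseteq K$ has $|T|\ge S$, with equality only for
$T=T_0$.
\end{lemma}

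\noindent
The idea of recognizing a simplex by its inscribed ellipsoid is well known, see
for instance~\cite{Lin}.

\begin{proof}
By~\eqref{eq:corners}, $z,z'<\frac12$. Map $T_0$ affinely to an equilateral
triangle of side~$1$. The edge $p_2p_3$ cuts off a corner at $V$ with sides $z$,
$y=A/((1-z)S)$ and $\sqrt{y^2+z^2-yz}$. By \eqref{eq:S} and~\eqref{eq:corners},
\[
S\,(1-2y-2z+3yz)=(1-2z)\Bigl(D+\frac{R}{1-z'}\Bigr)-A>0 .
\]
Hence $y<\frac12$ and $y^2+z^2-yz<(1-y-z)^2$, so the corner has semiperimeter
below~$\frac12$. Its excircle opposite $V$ therefore touches the sides of $T_0$
at distance less than $\frac12$ from~$V$. The incircle of $T_0$ is a proper
enlargement of this circle about~$V$, so it lies strictly beyond $p_2p_3$. The
same holds at~$V'$. Thus $K$ contains the incircle, and $\partial K$ meets it
only in the midpoints of the sides of~$T_0$.

The smallest triangles containing a disc are the circumscribed equilateral ones,
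so $|T|\ge|T_0|$. In case of equality the three points of tangency of $T$ lie on
$\partial K$, which forces $T=T_0$.
\end{proof}

\subsection{Cantrell's configuration}
\label{sec:cantrell}
By Descartes' rule of signs, the polynomial
\[
Q(t)=4t^7+29t^6+85t^5+118t^4+65t^3-7t^2-12t-2
\]
has exactly one positive root $t_*$, and $0.3953721<t_*<0.3953722$. In this
subsection $t=t_*$. Put $f=2+9t+7t^2+2t^3$, $g=3+11t+8t^2+2t^3$ and
\[
m=\frac1t,\quad q=1+t,\quad M=m+2+q,\quad u=\frac{f}{tg},\quad
\xi=\frac{(2+t)u+t-2}{2},
\]
so that $u\approx1.96472$ and $\xi\approx1.55081$. Let $P_*$ consist of
\begin{equation}\label{eq:Pstar}
\begin{aligned}
p_1&=(q,-m-2), & p_2&=(u,u), & p_3&=(q,\,q+1/u), & p_4&=(0,0),\\
p_5&=(0,-1), & p_6&=(1,-m), & p_7&=(1,0), & p_8&=(\xi,-1).
\end{aligned}
\end{equation}

\begin{lemma}[The eleven minimal triangles]\label{lem:cantrell}
In $P_*$ the brackets
\begin{equation}\label{eq:eleven}
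[164],\ [176],\ [234],\ [257],\ [376],\ [456],\ [457],\ [487],\ [128],\ [268],\ [183]
\end{equation}
equal $1$, and the other $45$ have modulus greater than~$1$.
\end{lemma}

\begin{proof}
The first eight equal $1$, and $[128]+[268]=2$, identically in $t$ and~$u$. With
$L=1+3t+t^2$, expansion gives
\begin{align*}
F_1&:=2t\,([268]-1)=t(2+t)u^2+t(t-1)u-2-3t,\\
F_2&:=2tu\,([183]-1)=(2+t)Lu^2-(4+13t+6t^2+t^3)u-t(4+t).
\end{align*}
Now $LF_1-tF_2=tgu-f=0$ and
\[
tg^2F_1=(2+t)f^2+t(t-1)fg-t(2+3t)g^2=-2(t+2)Q(t)=0 .
\]
So $F_1=F_2=0$. The remaining brackets are listed in Table~\ref{tab:brackets}.
\end{proof}

\begin{table}[t]
\caption{The $56$ brackets of $P_*$. Entries $\pm1$ are exact, the others are
rounded.}
\label{tab:brackets}
\centering\footnotesize
\setlength{\tabcolsep}{2.5pt}
\begin{tabular}{lr|lr|lr|lr|lr|lr|lr}
\toprule
123&$3.66$&124&$11.64$&125&$11.07$&126&$3.71$&127&$5.15$&128&$1$&134&$8.98$\\
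135&$8.98$&136&$2.54$&137&$2.54$&138&$-1$&145&$1.40$&146&$-1$&147&$-4.53$\\
148&$-5.63$&156&$-1.40$&157&$-4.92$&158&$-5.47$&167&$-1$&168&$-1.71$&178&$-2.10$\\
234&$1$&235&$1.57$&236&$2.50$&237&$1.06$&238&$1.66$&245&$1.96$&246&$6.93$\\
247&$1.96$&248&$5.01$&256&$5.97$&257&$1$&258&$4.60$&267&$-2.44$&268&$1$\\
278&$2.05$&345&$1.40$&346&$5.43$&347&$1.90$&348&$4.35$&356&$5.04$&357&$1.51$\\
358&$4.50$&367&$-1$&368&$1.84$&378&$1.44$&456&$1$&457&$1$&458&$1.55$\\
467&$2.53$&468&$2.92$&478&$-1$&567&$2.53$&568&$2.37$&578&$-1.55$&678&$-1.39$\\
\bottomrule
\end{tabular}
\end{table}

The hull of $P_*$ is the pentagon $p_1\cdots p_5$. It has $\rho=1$, $R=C=q$,
$D=q(M+1/u)$ and $N:=A+D-1=Mu$. By~\eqref{eq:S} its flush triangle $T_*$ has size
\begin{equation}\label{eq:Sstar}
S_*=\frac{ND}{D-1}+\frac{qD}{D-q}=14.7516\ldots
\end{equation}
Mapping $T_*$ onto $\mathcal{T}$ gives Cantrell's configuration
(compare~\cite[Table~1]{SM}), with minimum area $1/(2S_*)$ and rounded
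coordinates
\begin{equation}\label{eq:inT}
\begin{gathered}
(0,0),\quad(0.8886,0),\quad(0.7206,0.2794),\quad(0.1120,0.8880),\quad(0,0.8446),\\
(0.1120,0.2827),\quad(0.3953,0.3926),\quad(0.4393,0.0763).
\end{gathered}
\end{equation}
We say that eight labelled points are \emph{of Cantrell type} if each of their
brackets has the sign shown in Table~\ref{tab:brackets}.

\section{The Optimization Model}
\label{sec:model}
Throughout this section we assume:
\begin{quote}
\textbf{(H)} $P$ is of Cantrell type, all its brackets have modulus at least~$1$,
and $P$ lies in a triangle $T$ with $|T|\le S_*$.
\end{quote}
We show that Lemma~\ref{lem:ellipse} applies to the hull $p_1\cdots p_5$. We then
derive a system of inequalities that is convex in logarithmic variables.

\subsection{Coordinates}
Keep the notation~\eqref{eq:names} and put
\[
\begin{gathered}
m=[467],\quad \alpha=[164],\quad \beta=[176],\quad \gamma=[376],\\
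\eta=[457],\quad u=[247],\quad v=[347],\quad w=[276].
\end{gathered}
\]
By (H) these numbers, like $A,D,R,\rho,C$, are at least~$1$. Let
\[
t=1/m,\quad q=1+t,\quad G=m+\alpha+\beta,\quad \theta=1/(1+wt),\quad
\kappa=\theta u .
\]
After an affine map of determinant $1$ we have $p_4=(0,0)$, $p_6=(1,-m)$ and
$p_7=(1,0)$. Then
\[
p_1=(1+\beta t,-G),\quad p_2=(1,\kappa)/\theta,\quad p_3=(1+\gamma t,v),\quad
p_5=(-s,-\eta),
\]
where $s>-1$ because $[567]=m(1+s)$. With $M=G+(1+\beta t)\kappa$ and $N=A+D-1$,
expanding the determinants gives
\begin{gather}
[124]=N+1-\rho=M/\theta,\qquad v=\theta\rho+(1+\gamma t)\kappa,\label{eq:v}\\
D=(1+\gamma t)G+(1+\beta t)v=(1+\gamma t)M+(1+\beta t)\theta\rho,\label{eq:D}\\
R=(1+\beta t)\eta+Gs,\qquad C=(1+\gamma t)\eta-vs.\label{eq:RC}
\end{gather}
For $P_*$ this agrees with the notation of Sect.~\ref{sec:cantrell}, and there
$\alpha=\beta=\gamma=\eta=\rho=\kappa=1$ and $s=0$.

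The conditions $[456]\ge1$ and $[257]\ge1$ read
\begin{equation}\label{eq:p5}
\eta+ms\ge1,\qquad \kappa(1+s)\ge1+(1-\theta)(\eta-1).
\end{equation}
Since $(1-\theta)m=1/(t+1/w)\ge\frac12$, we obtain from \eqref{eq:RC}
and~\eqref{eq:p5}
\begin{align}
\kappa&\ge\frac1{1+s}, & R&\ge q+Gs, & C&\ge q-vs &&\text{if } s\ge0,
\label{eq:plus}\\
\kappa&\ge\frac{1+\sigma/2}{1-\sigma}, & R&\ge q-\alpha\sigma, & C&\ge q
&&\text{if } s=-\sigma<0.\label{eq:minus}
\end{align}

\subsection{The enclosing triangle}

\begin{proposition}[Three flush sides]\label{prop:flush}
Under {\rm(H)} the conditions~\eqref{eq:corners} hold. Hence $S\le|T|$, with
equality only for $T=T_0$. Moreover $D<10.76$ and $N<12.76$, and $\alpha<2.4$ if
$s<0$.
\end{proposition}

\begin{proof}
\emph{Step 1: first bounds.} The hull has size $A+D+R\le S_*<14.76$. Here
$R\ge1$ and $A=[128]+[238]+[183]\ge3$. Writing $U=D+R$, we get $U<11.76$,
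$D<10.76$ and $N+1=A+D<13.76$. By~\eqref{eq:D},
\begin{equation}\label{eq:Dlow}
D\ge q(G+v)\ge q(m+3)=m+4+3t\ge4+2\sqrt3>7.46 .
\end{equation}
So $R<4.3$, whereas $q+G\ge m+3+t\ge5$. By \eqref{eq:plus} and~\eqref{eq:minus}
this gives $s<1$ and $\kappa>\frac12$.

\emph{Step 2: the main part of $D$.} Put $W=qM$ and $\delta=D-W$. By
\eqref{eq:v} and~\eqref{eq:D}, $\delta\ge q\theta\rho=W\rho/(A+D-\rho)$, which
rearranges to
\begin{equation}\label{eq:delta}
\delta\ge \frac{D\rho}{A+D}>\frac{D\rho}{13.76}.
\end{equation}
Thus $W<10.76\,(1-1/13.76)<10$. On the other hand $W\ge qG+q^2\kappa$. If $s<0$
and $\alpha\ge2.4$, then $\kappa>1$ and $W\ge m+5.4+5.4t\ge5.4+2\sqrt{5.4}>10$, a
contradiction. This proves the bound on~$\alpha$. From $\kappa>\frac12$ and
$t^2\ge t-\frac14$ we also get
\[
W>m+3.5+3t+\tfrac12t^2\ge m+3.5t+3.375\ge3.375+2\sqrt{3.5}>7 .
\]

Next, $W+R\ge q(m+3)+\min\{q^2,3\}$. For $s\ge0$ this follows
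from~\eqref{eq:plus}, because $G\ge3$ and $1/(1+s)+s\ge1$. For $s=-\sigma<0$ we
have $\kappa\ge1+\sigma$, and \eqref{eq:minus} gives
$W+R\ge q(m+3)+q^2+(\alpha-1)(1-\sigma)$. Now $q(m+3)+3>10$, and
$t^2\ge0.8t-0.16$ yields
\[
q(m+3)+q^2=m+5+5t+t^2\ge4.84+2\sqrt{5.8}>9.65 .
\]
Hence $U>9.65+\delta$, and so $0<\delta<2.11$.

\emph{Step 3: the corner at $V$.} Since $A<14.76-U$, the first condition
in~\eqref{eq:corners} follows from $z\le1-7.38/U$. We have
$D^2>(7+\delta)^2\ge45+18\delta$, so \eqref{eq:delta} gives
\[
z<\frac{13.76\,\delta}{45+18\delta}<\frac{2.27+\delta}{9.65+\delta}
<1-\frac{7.38}{U}.
\]
The middle inequality is equivalent to $46.924\,\delta<102.15+4.24\,\delta^2$,
which holds because $\delta<2.11$.

\emph{Step 4: the corner at $V'$.} By \eqref{eq:D} and~\eqref{eq:RC},
$Rv+CG=\eta D$. Multiplying $[357]=v+\eta-C\ge1$ by $D$ therefore gives
$C(D-G)\le vU-D$. Put $h=D-G>0$ and $j=G-1$. As $j\ge m+1$, we have
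$1/q\le1-1/j$, so \eqref{eq:Dlow} gives $v\le h-D/j$. With $r=1+11.76/j$ it
follows that
\[
z'\le\frac{11.76\,v/D-1}{h}\le\frac{11.76}{D}-\frac rh .
\]
Since $D+1=h+(j+2)$, the AM--GM and Cauchy--Schwarz inequalities give
\[
(D+1)\Bigl(1+\frac rh\Bigr)\ge4\sqrt{(j+2)\,r}\ge4\bigl(\sqrt{11.76}+\sqrt2\bigr)
>19.37 .
\]
Also $R/(D+A)<14.76/(D+3)-1$. Adding up,
\[
2z'+\frac{R}{D+A}-1<\frac{23.52}{D}+\frac{14.76}{D+3}-\frac{38.74}{D+1}
=\frac{70.56-7.38D-0.46D^2}{D(D+1)(D+3)} .
\]
This is negative for $D\ge7$, which proves the second condition
in~\eqref{eq:corners}.
\end{proof}

\subsection{A geometric program}
Put $\Gamma=G-1$, $E=A-1$ and $B=[126]-2$. These shifts remove all minus signs
from the constraints below, so that they form a geometric program in the sense
of~\cite{DPZ}.

\begin{proposition}[The relaxation]\label{prop:gp}
Under {\rm(H)} the numbers $t,\Gamma,M,D,E,B,N,\kappa$ are positive and satisfy
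\begin{align}
\Gamma&\ge1+1/t,\tag{G1}\\
M&\ge\Gamma+1+\kappa+t\kappa,\tag{G2}\\
D&\ge(1+t)(M+M/N),\tag{G3}\\
E\Gamma&\ge\Gamma+2+\kappa N/M+M/N+\kappa+t\kappa,\tag{G4}\\
EB&\ge3+2t+t\kappa+t^2\kappa+tM/N,\tag{G5}\\
N&\ge B+3+N/(tM)+\kappa N/M,\tag{G6}\\
N&\ge E+D.\tag{G7}
\end{align}
All seven are equalities for $P_*$. Moreover
\begin{equation}\label{eq:obj}
S\ge\Psi+\max\{-2\log\kappa,\,-2.4\log\kappa\},\qquad
\Psi:=\frac{ND}{D-1}+\frac{qD}{D-q}.
\end{equation}
\end{proposition}

\begin{proof}
\emph{Step 1: the constraints without $p_8$.} (G1), (G2) and (G7) are immediate.
By \eqref{eq:v} and $\rho\ge1$ we have $[124]\le N$ and $\theta\ge M/N$, so
\eqref{eq:D} gives (G3). Since $[246]=(m+\kappa)/\theta$ and $M>m+\kappa$,
\[
B+2+\alpha=[124]-[246]=[124]\Bigl(1-\frac{m+\kappa}{M}\Bigr)
\le N\Bigl(1-\frac{m+\kappa}{M}\Bigr),
\]
which gives (G6).

\emph{Step 2: eliminating $p_8$.} Write $p_8=p_1+x(p_2-p_1)+y(p_3-p_1)$. Then
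$x=[183]/A$ and $y=[128]/A$ are at least $1/A$. Brackets are affine in each point,
so
\begin{align}
1\le[487]&=G-x(G+u)-y(G+v),\label{eq:487}\\
1\le[268]&=(B+2)-x(B+2)-y(A+[136]).\notag
\end{align}
The right-hand sides decrease in $x$ and~$y$. Replacing both by $1/A$ yields
\begin{equation}\label{eq:two}
E\Gamma\ge\Gamma+2+u+v,\qquad EB\ge2+[136].
\end{equation}
In particular $B>0$. By~\eqref{eq:v},
\[
u=\frac{\kappa N}{M}-(\rho-1)\frac{\kappa}{M},\qquad
v\ge\frac MN+q\kappa+(\rho-1)\frac MN .
\]
Here $M/N\ge\kappa/M$, because
$M^2\ge(G+q\kappa)^2\ge4qG\kappa\ge20\kappa>N\kappa$. This proves (G4). Finally
$[136]=\beta t(m+v)+\gamma t(\alpha+\beta)\ge1+2t+tv$ proves (G5). For $P_*$
each of (G1)--(G7) is an equality, since the brackets~\eqref{eq:eleven} all
equal~$1$.

\emph{Step 3: the objective.} Since $\rho\ge1$, \eqref{eq:S} gives
$S\ge\Psi+Y$, where
\[
Y=\frac{RD}{D-C}-\frac{qD}{D-q}
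=\frac{D\,\bigl((R-q)(D-q)+q(C-q)\bigr)}{(D-C)(D-q)} .
\]
Let $s\ge0$. We use \eqref{eq:plus} and $q(G+v)\le D$, and then $G\ge3$,
$C,q\ge1$ and $D<11$:
\begin{equation}\label{eq:Y}
Y\ge\frac{s\,(G-1)D^2}{(D-C)(D-q)}\ge2\cdot1.1^2\,s\ge2.4\,s .
\end{equation}
As $-\log\kappa\le\log(1+s)\le s$, this gives~\eqref{eq:obj}.

Let $s=-\sigma<0$. By~\eqref{eq:minus},
$\log\kappa\ge\log(1+\sigma/2)-\log(1-\sigma)\ge\frac32\sigma$. Also
$D/q\ge M\ge G+q\ge5$. With $C\ge q$ and $\alpha<2.4$ we get
\[
Y\ge\frac{(R-q)D}{D-q}\ge-\tfrac54\alpha\sigma\ge-3\sigma\ge-2\log\kappa .
\]
This is~\eqref{eq:obj}, because now $\log\kappa>0$.
\end{proof}

\section{The Optimal Configuration}
\label{sec:results}
The relaxation loses nothing at the optimum. Being convex in the logarithms of
the variables, it is solved by a linear computation at the single point~$P_*$.

\begin{theorem}[Optimality in the whole order type]\label{thm:type}
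Let $P$ be of Cantrell type, let $a$ be the least area of a triangle spanned
by~$P$, and let $T$ be any triangle containing~$P$. Then
\[
\operatorname{area}(T)\ge S_*\,a,
\]
with equality if and only if $(P,T)$ is an affine image of $(P_*,T_*)$.
\end{theorem}

\begin{proof}
Scale so that $a=\frac12$. By Lemma~\ref{lem:cantrell}, equality holds for
$(P_*,T_*)$. It therefore suffices to assume (H) and to show that, in the
coordinates of Sect.~\ref{sec:model}, $P=P_*$ and $T=T_*$.

\emph{Step 1: linear inequalities.} Let $X$ be a monomial with positive
coefficient in the eight variables of Proposition~\ref{prop:gp}. Write $X_*$ for
its value at $P_*$, and put $\hat X=\log(X/X_*)$. This is a linear form in
$\hat t,\hat\Gamma,\hat M,\hat D,\hat E,\hat B,\hat N,\hat\kappa$. Each
constraint (G$i$) has the shape $X\ge\sum_kX_k$, with equality at~$P_*$. Multiply
it by $X_*/X$ and use $\mathrm{e}^x\ge1+x$. This gives
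\[
\ell_i:=X_*\hat X-\sum_kX_{k*}\hat X_k\ge0\qquad(i=1,\dots,7).
\]
Likewise $\Psi=\sum_{k\ge0}\bigl(N+(1+t)^{k+1}\bigr)D^{-k}$ is a convergent sum
of such monomials. Hence $\Psi\ge S_*+\ell_0$, where $\ell_0$ is the differential
of $\Psi$ at $P_*$ in the logarithmic variables:
\[
\ell_0=\Bigl(\frac{ND}{D-1}\Bigr)_{\!*}\hat N
-\Bigl(\frac{ND}{(D-1)^2}+\frac{q^2D}{(D-q)^2}\Bigr)_{\!*}\hat D
+\Bigl(\frac{tD^2}{(D-q)^2}\Bigr)_{\!*}\hat t .
\]
None of these inequalities requires $P$ to be close to~$P_*$. We have
$\kappa_*=1$ and, after rounding,
\[
\begin{aligned}
t_*&=0.39537, & \Gamma_*&=3.52926, & M_*&=5.92463, & D_*&=8.97728,\\
E_*&=2.66297, & B_*&=1.70624, & N_*&=11.64026.
\end{aligned}
\]
The resulting coefficients are shown in Table~\ref{tab:forms}.

\begin{table}[t]
\caption{Coefficients of the linear forms $\ell_0,\dots,\ell_7$, each correct to
within $10^{-4}$. Empty entries are exactly zero.}
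\label{tab:forms}
\centering\footnotesize
\setlength{\tabcolsep}{3pt}
\begin{tabular}{c rrrrrrrr}
\toprule
 & $\hat t$ & $\hat\Gamma$ & $\hat M$ & $\hat D$ & $\hat E$ & $\hat B$ & $\hat N$ & $\hat\kappa$\\
\midrule
$\ell_1$ & $2.5293$ & $3.5293$ & & & & & & \\
$\ell_2$ & $-0.3954$ & $-3.5293$ & $5.9246$ & & & & & $-1.3954$\\
$\ell_3$ & $-2.5437$ & & $-8.9773$ & $8.9773$ & & & $0.7102$ & \\
$\ell_4$ & $-0.3954$ & $5.8691$ & $1.4557$ & & $9.3983$ & & $-1.4557$ & $-3.3601$\\
$\ell_5$ & $-1.7000$ & & $-0.2012$ & & $4.5437$ & $4.5437$ & $0.2012$ & $-0.5517$\\
$\ell_6$ & $4.9693$ & & $6.9340$ & & & $-1.7062$ & $4.7062$ & $-1.9647$\\
$\ell_7$ & & & & $-8.9773$ & $-2.6630$ & & $11.6403$ & \\
\midrule
$\ell_0$ & $0.5543$ & & & $-1.9462$ & & & $13.0994$ & \\
\bottomrule
\end{tabular}
\end{table}

\emph{Step 2: multipliers.} We seek real numbers $\lambda_1,\dots,\lambda_7,c$
for which
\begin{equation}\label{eq:dual}
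\ell_0=\lambda_1\ell_1+\dots+\lambda_7\ell_7+c\,\hat\kappa
\end{equation}
holds exactly. Decimals serve only to locate them. The columns
$\hat B,\hat E,\hat D,\hat M,\hat\Gamma$ give, in this order,
\begin{gather*}
\lambda_6=2.663\lambda_5,\qquad \lambda_7=3.529\lambda_4+1.706\lambda_5,\qquad
\lambda_3=\lambda_7-0.217,\\
\lambda_2=5.102\lambda_4-0.497\lambda_5-0.328,\qquad
\lambda_1=\lambda_2-1.663\lambda_4 .
\end{gather*}
Substituting the unrounded relations into the columns $\hat N$ and $\hat t$
leaves
\[
42.132\lambda_4+33.807\lambda_5=13.253,\qquad
-2.692\lambda_4+6.132\lambda_5=0.704 .
\]
Every decimal in these seven equations is within $0.005$ of the exact
coefficient. The last system has determinant about~$349$, so the solution exists
and is unique, with $\lambda_4=0.1645$ and $\lambda_5=0.1870$ to within $0.001$.
Consequently, to within $0.02$,
\[
(\lambda_1,\dots,\lambda_7)=(0.14,\ 0.42,\ 0.68,\ 0.16,\ 0.19,\ 0.50,\ 0.90).
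\]
The column $\hat\kappa$ then gives $c=2.22$ to within $0.05$. So all $\lambda_i$
are positive and $2.1<c<2.3$. Uniqueness of the solution also shows that the
eight forms $\ell_1,\dots,\ell_7,\hat\kappa$ are linearly independent.

\emph{Step 3: the value.} By (H), Proposition~\ref{prop:flush}, \eqref{eq:obj}
and~\eqref{eq:dual},
\[
S_*\ge|T|\ge S\ge S_*+\sum_{i=1}^7\lambda_i\ell_i+0.1\,|\hat\kappa| .
\]
Hence $|T|=S=S_*$, so $T=T_0$, and $\ell_1=\dots=\ell_7=\hat\kappa=0$. By linear
independence, all eight variables have the same values as for~$P_*$.

\emph{Step 4: the points.} Equality in (G1) forces $\alpha=\beta=1$. Equality in
(G3) forces $\gamma=\rho=1$, by~\eqref{eq:D}. Then \eqref{eq:v} determines
$\theta$ and $v$, so all points other than $p_5$ and $p_8$ are those
of~\eqref{eq:Pstar}. Since $\kappa=1$, \eqref{eq:minus} excludes $s<0$. Since
$S=\Psi$, \eqref{eq:Y} excludes $s>0$. Now \eqref{eq:p5} gives $\eta=1$, which
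fixes~$p_5$. Finally, the first inequality in~\eqref{eq:two} is an equality, so
\eqref{eq:487} forces $x=y=1/A$, which fixes~$p_8$. Thus $P=P_*$ and $T=T_*$.
\end{proof}

\subsection{The case \texorpdfstring{$n=8$}{n=8} of Heilbronn's problem}
We use two results of Chen, Zeng and Zhou~\cite{CZZ}, following the account and
the normalization of~\cite[Sect.~4.1]{SM}. Both were obtained by computer, and
we do not reprove them.

\smallskip\noindent
\textbf{(L)} \emph{Localization}~\cite[Theorem~2]{CZZ}. There are eight boxes of
side $\frac1{32}$, each containing one point of Cantrell's configuration, such
that every optimal eight-point configuration has, after relabelling and a
symmetry of~$\mathcal{T}$, its $i$th point in the $i$th box.

\smallskip\noindent
\textbf{(E)} \emph{Elimination.} Keep the five boundary points of~\eqref{eq:inT}
on their edges and require the eleven triangles~\eqref{eq:eleven} to have a
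common area~$a$. Eliminating the ten free coordinates gives $\Phi(a)=0$, where
\begin{align*}
\Phi(a)={}&1216512a^7+1022976a^6-2745456a^5+2218730a^4\\
&+32206304a^3-19148615a^2+3156103a-86233 .
\end{align*}
This polynomial has exactly one real root.

\smallskip
From (L) we need only the consequence, observed in~\cite{SM}, that it fixes all
$56$ orientations. Result (E) serves only to identify our value with the
conjectured one.

\begin{theorem}[Eight points]\label{thm:eight}
We have $\Delta_8^\triangle=1/(2S_*)=0.0338946\ldots$ There are exactly six
optimal point sets, namely the images of Cantrell's
configuration~\eqref{eq:inT} under the symmetries of~$\mathcal{T}$. Each has
exactly eleven triangles of minimum area.
\end{theorem}

\begin{proof}
Let $P$ be optimal and placed as in~(L). Every bracket of $P$, and of Cantrell's
configuration, has modulus at least $1/S_*$. Join the two configurations by a
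segment in $\mathcal{T}^8$. For three points of $\mathcal{T}$, the moduli of the
six partial derivatives of their bracket add up to the perimeter of their
bounding box, which is at most~$4$. So along the segment each bracket changes by
at most $\frac4{32}<2/S_*$, and it has the same sign at both ends.

Hence, up to a symmetry, $P$ is of Cantrell type. Theorem~\ref{thm:type} gives
the value and the configuration, and Lemma~\ref{lem:cantrell} gives the minimal
triangles. A nontrivial symmetry preserving~\eqref{eq:inT} would fix its only
occupied vertex and so exchange $p_2$ and $p_5$, which their coordinates rule
out. The six images are therefore distinct.
\end{proof}

\begin{corollary}[The conjecture of Chen, Zeng and Zhou]\label{cor:septic}
$\Delta_8^\triangle$ is the real root of~$\Phi$. It has degree $7$
over~$\mathbb{Q}$ and cannot be expressed in radicals. No optimal eight-point
configuration has all its coordinates expressible in radicals.
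\end{corollary}

\begin{proof}
By Theorem~\ref{thm:eight} and Lemma~\ref{lem:cantrell}, an optimal configuration
solves the system in~(E), so $\Phi(\Delta_8^\triangle)=0$.
Sudermann-Merx~\cite[Sect.~4.1]{SM} proved that $\Phi$ is irreducible
over~$\mathbb{Q}$ with Galois group $S_7$, which is not solvable. The last claim
follows because $\Delta_8^\triangle$ is a polynomial with rational coefficients
in the coordinates.
\end{proof}

For a triangle of unit area, the earlier exact values are $3-2\sqrt2$ for $n=5$
(Peng, see~\cite[Sect.~9.3]{Soifer}, and Yang, Zhang and Zeng~\cite{YZZ}),
$\frac18$ for $n=6$~\cite{YZZ}, and $\frac7{72}$ for $n=7$ (Zeng and
Chen~\cite{ZC}). Theorem~\ref{thm:eight} adds $1/S_*=0.0677892\ldots$ for $n=8$.
It replaces the upper bound $0.067816$ of~\cite{CZZ} and the numerical
certificate of~\cite{SM}, whose relative gap of $10^{-4}$ is still the status
reported in~\cite{SMS}. The solver value $\Delta_8^\triangle\approx0.033896$
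in~\cite{SM} exceeds the true one by about $1.4\cdot10^{-6}$, which is within
that tolerance. Lagrange multipliers for Heilbronn configurations are studied in
general by Trela~\cite{Trela}. Ours belong to the relaxation of
Proposition~\ref{prop:gp}, whose convexity lets them control a whole order type.

\section{Conclusion and Outlook}
\label{sec:conclusion}
We have shown that Cantrell's configuration is the unique optimum of its order
type, up to symmetry. With the localization of~\cite{CZZ}, this extends the exact
solution of Heilbronn's problem in the triangle from $n\le7$ to $n\le8$, and
$n=8$ is the first case whose optimum cannot be written in radicals. Two
reductions carry the proof: an inscribed ellipse identifies the enclosing
triangle, and suitably shifted areas satisfy a geometric program.

Computer search enters only through (L), to exclude the other order types, and it
would be interesting to do that by hand as well. For $n\ge9$ the same division of
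labour may be useful. A solver would only have to identify the order type of the
optimum, a task that tolerates a positive gap, and a convex relaxation, where a
tight one exists, would then supply the exact value.

\begin{thebibliography}{99}

\bibitem{CZZ} Chen, L., Zeng, Z., Zhou, W.: An upper bound of Heilbronn number
for eight points in triangles. J. Comb. Optim. \textbf{28}(4), 854--874 (2014)

\bibitem{DPZ} Duffin, R.J., Peterson, E.L., Zener, C.: Geometric Programming:
Theory and Application. Wiley, New York (1967)

\bibitem{Friedman} Friedman, E.: Erich's Packing Center.
\url{https://erich-friedman.github.io/packing/}

\bibitem{KL} Klee, V., Laskowski, M.C.: Finding the smallest triangles containing
a given convex polygon. J. Algorithms \textbf{6}(3), 359--375 (1985)

\bibitem{Lin} Lin, C.-H., Wu, R., Ma, W.-K., Chi, C.-Y., Wang, Y.: Maximum volume
inscribed ellipsoid: a new simplex-structured matrix factorization framework via
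facet enumeration and convex optimization. arXiv:1708.02883 (2017)

\bibitem{OAMB} O'Rourke, J., Aggarwal, A., Maddila, S., Baldwin, M.: An optimal
algorithm for finding minimal enclosing triangles. J. Algorithms \textbf{7}(2),
258--269 (1986)

\bibitem{Soifer} Soifer, A.: How Does One Cut a Triangle? 2nd edn. Springer, New
York (2009)

\bibitem{SM} Sudermann-Merx, N.: Heilbronn's problem in the unit triangle:
certified optimal configurations for $n\le8$. arXiv:2607.15021 (2026). Later
subtitled: Computational optimality certificates for $n\le8$

\bibitem{SMS} Sudermann-Merx, N., Stead, T.: A record-winning optimization
algorithm for the Heilbronn triangle problem with AI assistance.
arXiv:2611.38364 (2026)

\bibitem{Trela} Trela, D.: KKT stresses, affine moments, and separator flux in
the Heilbronn triangle problem. arXiv:2609.25035 (2026)

\bibitem{YZZ} Yang, L., Zhang, J.Z., Zeng, Z.B.: On the Heilbronn numbers of
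triangular regions. Acta Math. Sinica (Chinese Ser. A) \textbf{37}(5), 678--689
(1994)

\bibitem{ZC} Zeng, Z., Chen, L.: Determining the Heilbronn configuration of seven
points in triangles via symbolic computation. In: CASC 2019. LNCS, vol.~11661,
pp.~458--477. Springer, Cham (2019)

\end{thebibliography}

\end{document}
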